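# The Noise Tolerance of Deterministic Convex Optimization on Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a Lipschitz convex function over a convex body to accuracy $\epsilon$, using polynomially many function values, each with an adversarial error of at most $\Delta$. Li and Risteski determined the largest tolerable $\Delta$ for randomized algorithms on the ball, and asked which parameter of a general body controls this threshold.

We answer their question for deterministic algorithms. For every convex body the threshold is $\epsilon/\rho^2$, where $\rho$ measures how well distributions on the body are captured by polytopes with few vertices. On the $d$-dimensional ball this equals $\max\{\epsilon^3/d,\epsilon/d^2\}$, which is polynomially smaller than the randomized threshold.

For randomized algorithms we show that the threshold always lies between $\epsilon/\rho^2$ and $\epsilon/\rho$, and that both ends occur. All statements hold up to polylogarithmic factors in the noise and the accuracy, with queries allowed within distance $O(\epsilon)$ of the body.

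**Keywords:** Zeroth-order optimization, approximately convex functions, adversarial noise, query complexity

## 1 Introduction

Zeroth-order convex optimization models problems in which the objective can be evaluated but not differentiated, such as simulation-based design and parameter tuning. The evaluations usually carry systematic errors that repetition does not remove. The standard model therefore gives the algorithm a function $F$ with
$$\sup_x|F(x)-f(x)|\le\Delta,$$
where $f$ is convex and $1$-Lipschitz. The *noise threshold* of a convex body $K\subset\mathbb R^d$ is the largest $\Delta$ at which polynomially many queries suffice to minimize $f$ over $K$ to accuracy $\epsilon$.

Li and Risteski [10] proved that the threshold of the ball is $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, up to logarithms. They left open which property of a general body determines it. The methods that reach their threshold use random smoothing or random walks. To our knowledge, the threshold for deterministic methods was not known for any family of bodies of growing dimension, including the ball.

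A deterministic method faces two obstacles. The adversary can put a kink wherever the method takes finite differences. Moreover, an error in the estimated slope must be extrapolated to every remaining candidate for the minimizer. Both effects turn out to be controlled by one geometric quantity, which we call the *probe radius* $\rho$.

Our results are the following.

- We give a deterministic algorithm that tolerates noise $\widetilde\Omega(\epsilon/\rho^2)$, and prove a matching lower bound for every convex body.
- We deduce that the deterministic threshold of the ball is $\widetilde\Theta(\max\{\epsilon^3/d,\epsilon/d^2\})$. Noise $\widetilde\Omega(\epsilon/d^2)$ is tolerable on every body. Both results use only queries inside the body.
- We prove that randomized algorithms tolerate at most $\widetilde O(\epsilon/\rho)$. Thus randomization can at best replace the ratio $\epsilon/\Delta$ by its square root.

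For randomized algorithms this falls short of an exact answer on every body. Our bounds concern the number of queries, and we do not claim polynomial running time.

## 2 Related Work

**Approximately convex optimization.** Belloni et al. [1] showed that simulated annealing tolerates noise of order $\epsilon/d$. Singer and Vondrák [18] proved lower bounds for erroneous value oracles, and Li and Risteski [10] obtained matching bounds on the ball. Pasechnyuk-Vilensky et al. [15] sharpened the logarithms and treated smooth and strongly convex functions on the ball. A recent preprint [19] combines stochastic noise with adversarial noise $\epsilon/(d\operatorname{polylog})$ on arbitrary bodies. Our randomized lower bound uses the principle, due to [10,18], of hiding a direction from most queries.

**Deterministic methods.** Deterministic convex minimization from inexact values goes back to Nemirovski and Yudin [14] and to Grötschel, Lovász and Schrijver [5]. With exact values, Protasov [17] used $\widetilde O(d^2)$ queries, and Kerger [8] proved this nearly optimal. These results do not identify the largest tolerable error. Our deterministic lower bound is a resisting-oracle argument in the sense of [14].

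**Linear models.** For misspecified linear functions, Lattimore, Szepesvári and Weisz [9] relate the achievable error to how well a few queried points span the others. Liu et al. [11] separate deterministic from randomized algorithms for corrupted linear bandits. In the convex setting, unknown curvature limits the length of a useful finite difference, which produces the square in $\rho^2$.

**Table 1.** Noise thresholds with polynomially many queries. Logarithmic factors are omitted.

| Body | Algorithm | Threshold |
|---|---|---|
| Any [1] | Randomized | at least $\epsilon/d$ |
| Ball [10] | Randomized | $\max\{\epsilon^2/\sqrt d,\ \epsilon/d\}$ |
| This work: ball | Deterministic | $\max\{\epsilon^3/d,\ \epsilon/d^2\}$ |
| This work: any | Deterministic | $\epsilon/\rho^2$ |
| This work: any | Randomized | between $\epsilon/\rho^2$ and $\epsilon/\rho$ |

## 3 Preliminaries

### 3.1 Notation

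The Euclidean norm is $\|\cdot\|$ and its unit ball is $B$. For $H\succ0$ put $\|x\|_H=\sqrt{x^\top Hx}$. For a finite set $X$ write $[X]=\operatorname{conv}(X\cup-X)$, so that
$$r_1[X_1]+r_2[X_2]\subseteq(r_1+r_2)[X_1\cup X_2].$$
A probability measure $\mu$ has mean $\bar\mu$ and covariance $C_\mu$. The letters $c,C$ denote positive absolute constants.

### 3.2 The probe radius

For a probability measure $\mu$ on $K$, let
$$\mathcal E_{\mu,\epsilon}=(\epsilon^2I+C_\mu)^{1/2}B.$$

**Definition 1 (Probe radius).** The probe radius $\rho_N(K,\epsilon)$ is the infimum of all $r\ge1$ with the following property. For every probability measure $\mu$ on $K$ there is a set $X\subset\mathcal E_{\mu,\epsilon}$ with $|X|\le N$ and
$$\mu\big(\bar\mu+r[X]+\epsilon B\big)\ge\tfrac12 .$$

**Definition 2 (Effective dimension).** Let
$$d_\epsilon(K)=\sup_\mu\operatorname{tr}\big[C_\mu(\epsilon^2I+C_\mu)^{-1}\big].$$

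Taking $X$ to be the semi-axes of $\mathcal E_{\mu,\epsilon}$ and applying Markov's inequality gives, for $N\ge d$ and $\operatorname{diam}K\le1$,
$$\rho_N(K,\epsilon)\le\max\big\{1,\sqrt{2d\,d_\epsilon(K)}\big\},\qquad d_\epsilon(K)\le\min\{d,\epsilon^{-2}\}.\tag{1}$$

### 3.3 Concentration inequalities

Besides Hoeffding's inequality we use two standard facts.

- **Freedman [4].** Suppose a real martingale starts at $0$, has increments bounded by $A$, and has total conditional variance at most $\Sigma$. Its final absolute value is at most $C(\sqrt{\Sigma u}+Au)$ with probability at least $1-2e^{-u}$.
- **Pinelis [16].** Suppose a Euclidean martingale starts at $0$ and has $m$ increments of norm at most $D$. It stays within radius $Du\sqrt m$ with probability at least $1-2e^{-u^2/2}$.

### 3.4 Problem Setting

The algorithm knows a convex body $K\subset\mathbb R^d$ of diameter at most $1$.

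1. The adversary fixes a convex $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ and a measurable function $F$ with $|F-f|\le\Delta$.
2. The algorithm adaptively queries values of $F$.
3. It returns $\hat x\in K$. We count $\hat x$ as one of its queries.

The algorithm is *$(\epsilon,\Delta)$-correct* if $f(\hat x)\le\min_Kf+\epsilon$ for every such pair $(f,F)$. A randomized algorithm must achieve this with probability at least $2/3$. Our lower bounds allow queries anywhere in $\mathbb R^d$.

## 4 Main Results

### 4.1 Elimination by ascent

A cutting method keeps a set of candidate minimizers and uses a subgradient at their centre to discard some of them. Our algorithm first moves uphill from the centre, until it reaches a point where finite differences are reliable.

Let $0<\epsilon\le1/2$ and $N\ge d$, and put
$$M=\frac1\epsilon,\qquad\lambda=\lceil\log_2(16M)\rceil,\qquad\eta=\frac1{200\lambda^2},\qquad r=3\rho_N(K,\epsilon).$$
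In describing and analysing the algorithm, we measure lengths and function values in units of $\epsilon$. Then $\operatorname{diam}K\le M$, and the noise level is
$$\Delta=\frac{\eta}{20000\,\lambda r^2}.\tag{2}$$

Let $\mu$ be uniform on a finite set of candidates $v$, with the origin placed at $\bar\mu$. With $\chi(a)=e^{|a|}-1-|a|$, define
$$\psi(x)=\min\Big\{\tfrac12\|y\|^2+\eta\,\mathbb E_\mu\chi(a(v))\ :\ x=y+\eta\,\mathbb E_\mu[a(v)v]\Big\}.\tag{3}$$
The minimum is over vectors $y$ and real functions $a$ on the candidates. Denote the optimal $y$ by $g(x)$.

**Algorithm 1 (Elimination by ascent).**

1. Let $\mathcal V\subset K$ be a $1$-net of $K$ with at most $(3M)^d$ points.
2. While $\mathcal V\ne\emptyset$, perform the following round.
   - (a) Let $\mu$ be uniform on $\mathcal V$. Record $\bar\mu$ and $F(\bar\mu)$. Move the origin to $\bar\mu$ and set $x=0$.
   - (b) While $\|g(x)\|>2$, replace $x$ by $x-g(x)/\|g(x)\|$.
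   - (c) Take $S',X,t$ from Lemma 2. Query $x$, and query $x+\xi$ for all $\xi\in\{x/\lambda\}\cup tX\cup(-tX)$.
   - (d) If some step $\xi$ increases $F-\psi$ by at least $3\Delta$, replace $x$ by $x+\xi$ and go to (b). Otherwise delete $S'$ from $\mathcal V$.
3. Return the recorded mean with the smallest value of $F$.

**Difference from smoothing methods.** Random smoothing removes kinks by averaging. Here $f$ is approximately touched from above by the smooth function $\psi$ when the ascent stops, as in smooth variational principles [2]. The quadratic term in (3) exploits the Lipschitz bound. The second term permits longer steps in directions where the candidates are spread out.

### 4.2 The noise threshold

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $N\ge d$. Algorithm 1 is $(13\epsilon,\Delta)$-correct for*
$$\Delta=\frac{c\,\epsilon}{\rho_N(K,\epsilon)^2\log^3(1/\epsilon)}.$$
*It makes $N\operatorname{poly}(d,1/\epsilon)$ queries, all within distance $3\epsilon$ of $K$.*

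**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Suppose that an algorithm with $Q$ queries is $(\epsilon,\Delta)$-correct on $K$, where $0<\Delta\le\epsilon\le1/2$. Put*
$$L=\lceil C_0\log(2dQ/\epsilon)\rceil,\qquad N=(2dQ/\epsilon)^C,\qquad\epsilon'=L^{15}\epsilon.$$

*(a) If the algorithm is deterministic, then $\rho_N(K,\epsilon')^2\le L^C\epsilon/\Delta$.*

*(b) If it is randomized, then $\rho_N(K,\epsilon')+d_{\epsilon'}(K)\le L^C\epsilon/\Delta$.*

So on every body, Algorithm 1 matches any deterministic algorithm up to a polynomial in the number of queries and polylogarithmic factors in the accuracy and the noise. We have not optimized the powers of $L$.

**Corollary 1.** *Let $K$ be a ball of diameter $1$, and put $\Delta_*=\max\{\epsilon^3/d,\epsilon/d^2\}$. A deterministic algorithm with $\operatorname{poly}(d,1/\epsilon)$ queries inside $K$ reaches accuracy $\epsilon$ at noise $c\Delta_*/\log^3(1/\epsilon)$. Conversely, in the setting of Theorem 2(a), if $\epsilon'\le1/4$ then $\Delta\le L^C\Delta_*$.*

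**Corollary 2.** *Let $K$ be any convex body and let $f:K\to[0,1]$ be convex. A deterministic algorithm with $\operatorname{poly}(d,1/\epsilon)$ queries inside $K$ reaches accuracy $\epsilon$ at noise $c\epsilon/(d^2\log^3(d/\epsilon))$.*

Both ends of the randomized range occur. On the ball, the algorithm of [10] tolerates noise $\widetilde\Omega(\epsilon/\rho)$, by (10) below. For $K=\frac12[\{e_1,\dots,e_d\}]$ with $d\ge\epsilon^{-2}$, the choice $X=\{\epsilon e_i\}$ gives $\rho\le1/\epsilon$. The uniform measure on the vertices gives $d_\epsilon(K)\ge1/(5\epsilon^2)$. Hence both thresholds of this body are $\widetilde\Theta(\epsilon^3)=\widetilde\Theta(\epsilon/\rho^2)$.

## 5 Technical Lemmas and Proofs of the Main Theorems

We state the lemmas first and then derive the theorems. The lemmas are proved in Appendix A.

### 5.1 Useful lemmas

**Lemmas for the algorithm.** Fix $x$. Let $(g,a)$ be the minimizer in (3), and put
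$$s(v)=\langle g,v\rangle,\qquad\sigma=\max\{1,\mathbb E_\mu|s|\}.$$
A *small step* is a vector $\xi$ with a representation $\xi=y'+\eta\,\mathbb E_\mu[a'(v)v]$ in which $\|y'\|\le1$ and $|a'|\le1$. Its cost is
$$\operatorname{cost}(\xi)=\tfrac12\|y'\|^2+\tfrac32\eta\,\mathbb E_\mu\big[(1+|s|)a'^2\big].$$

**Lemma 1.** *We have $\psi\ge0$, $\psi(0)=0$ and $\|x\|-\psi(x)\le M$. Every small step satisfies*
$$\psi(x+\xi)\le\psi(x)+\langle g,\xi\rangle+\operatorname{cost}(\xi).$$
*If $\|g\|\le2$, then $|a|\le\lambda-1$ and $\langle g,x\rangle\le4+\eta\lambda\sigma$, and $x+\xi$ is within distance $3$ of $K$.*

**Lemma 2.** *If $\|g\|\le2$, there are numbers $\Lambda\ge1$ and $t>0$, a set $S'\subseteq\mathcal V$, and a set $X$ of at most $N+1$ vectors such that:*

1. *$\mu(S')\ge1/(32\lambda M)$ and $\sigma\le2\lambda\Lambda$;*
2. *every $v\in S'$ lies in $r[X]+B$ and satisfies $s(v)\ge\Lambda/4-3$;*
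3. *every $\xi\in\pm tX$ is a small step with $\operatorname{cost}(\xi)+5\Delta\le\Lambda t/(10r)$.*

**Lemmas for the lower bound.** Return to the original units, and fix an algorithm as in Theorem 2 that makes exactly $Q$ queries. Put
$$\kappa=L^{-3},\quad m=L^{10},\quad n=dQL^{15},\quad p=\frac1{QL^{13}},\quad\epsilon_0=\frac{2\epsilon}\kappa,\quad\delta=\frac\Delta{\epsilon_0}\le\kappa.$$
We take $C_0$ so large that $\log(22n)\le L$ and that $L$ dominates the absolute constants in the estimates below.

An *image* is a translate of $TK$, where $T$ is linear and $\|T\|\le1/\epsilon_0$. Images are convex, and they remain images under translations and linear contractions. Compose functions with the affine map and multiply them by $\epsilon_0$. This turns the given algorithm into a $(\kappa/2,\delta)$-correct algorithm on every image.

A random vector $W$ in an image is *centred* if $\mathbb EW=0$ and $\mathbb EWW^\top\preceq I$. It is *$D$-regular* if also $\|W\|\le D$.

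The next lemma is the net theorem for slabs, whose VC dimension is $O(d)$.

**Lemma 3 (Haussler and Welzl [7]).** *For every probability measure on $\mathbb R^d$ there are $n$ points of its support with the following property. Every slab $\{z:|\langle b,z\rangle|\le u\}$ that contains them has measure at least $1-Cd\log n/n\ge1-p$.*

Given a $D$-regular $W$ in an image $K'$, take such points $w_1,\dots,w_n$ for its law, and define
$$\Omega(b)=\frac\kappa n\sum_{j=1}^n\big(\cosh\langle b,w_j\rangle-1\big),\qquad R(b)=\tfrac12\|b\|^2+\Omega(b),$$
$$\mathcal B=\{b:R(b)\le10\kappa\},\qquad h(x)=\max_{b\in\mathcal B}\big(\langle b,x\rangle-R(b)\big).$$
Let $b(x)$ be the unique maximizer. Since $0\in\mathcal B\subset B$, the function $h$ is nonnegative, convex and $1$-Lipschitz. It will supply the answers to the queries.

Write $H_b=\nabla^2\Omega(b)$ and $J_b=(I+H_b)^{-1}$. For $b\in\mathcal B$ we have $\frac1n\sum_j\cosh\langle b,w_j\rangle\le11$. Therefore
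$$\max_j|\langle b,w_j\rangle|\le L,\qquad\Pr(|\langle b,W\rangle|>L)\le p,\qquad\operatorname{tr}(I-J_b)\le\operatorname{tr}H_b\le11\kappa D^2.\tag{4}$$

We say that *$\theta$ lowers $v$ at $b$* if
$$\langle b,v\rangle\le\kappa,\qquad\|\theta\|\le\sqrt\kappa,\qquad\max_j|\langle J_b\theta,w_j\rangle|\le\frac1{3L},\qquad\langle J_b\theta,v\rangle\ge5\kappa.\tag{5}$$
In that case a tangent plane of $h$ can be tilted so that it is negative at $v$.

**Lemma 4.** *If $\theta$ lowers $v$ at $b\in\mathcal B$, there is a $1$-Lipschitz affine function $\ell$ such that $\ell(v)\le-\kappa$, such that $\ell(x)=h(x)$ whenever $b(x)=b$, and such that for all $x$,*
$$\ell(x)\le h(x)+\max\big\{0,\ |\langle\theta,b(x)-b\rangle|-\tfrac12\|b(x)-b\|^2\big\}.\tag{6}$$

Run the algorithm on $K'$ against $h$. Let $\pi$ be the law of $b(x)$, where $x$ is chosen uniformly among its queries.

**Lemma 5.** *For every $v\in K'$ and every $\theta$, the set*
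$$G=\{b\in\mathcal B:\ \theta\text{ lowers }v\text{ at }b\ \text{ and }\ |\langle\theta,b\rangle|\le\delta/2\}$$
*satisfies $\pi(G)<1-1/(2Q)$.*

**Lemma 6.** *For every probability measure $\mu$ on $K$,*
$$\operatorname{tr}\big[C_\mu(\epsilon_0^2I+C_\mu)^{-1}\big]\le L^{21}/\delta .$$

Lemmas 5 and 6 hold for randomized algorithms. The last lemma needs determinism, and it uses the negative quadratic term in (6).

**Lemma 7.** *Suppose that the algorithm is deterministic, and let $W$ be $D$-regular with $D\le L^{11}/\sqrt\delta$. There are a matrix $0\preceq J\preceq I$ with $\operatorname{tr}(I-J)\le11\kappa D^2$ and a set $X\subset B$ with $|X|\le3Qn$ such that*
$$\Pr\big(JW\in L^{22}\delta^{-1/2}[X]+L^9B\big)\ge1-L^{-2}.$$

Finally, let
$$\Theta(X,\gamma)=\{\theta:\ \|\theta\|\le\sqrt\kappa,\ |\langle\theta,z\rangle|\le\gamma\text{ for all }z\in X\}.$$
By the bipolar theorem, for $u>0$,
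$$\sup_{\theta\in\Theta(X,\gamma)}\langle\theta,z\rangle\le u\quad\Longrightarrow\quad z\in u\big(\gamma^{-1}[X]+\kappa^{-1/2}B\big).\tag{7}$$

### 5.2 Proof of Theorem 1

We use the units of Section 4.1 and consider one round.

By Lemma 1, a move in (b) decreases $\psi$ by at least $3/2$, while it decreases $f$ by at most $1$. A move in (d) increases $f-\psi$ by at least $\Delta$. Since $f(x)-f(0)-\psi(x)\le M$, the round ends after at most $M/\Delta$ moves. Its final point satisfies $f(x)\ge f(0)+\psi(x)\ge f(0)$.

Let $g^*$ be a subgradient of $f$ at this final point. All tested steps are small, and none was accepted. Hence each of them satisfies
$$\langle g^*-g,\xi\rangle\le f(x+\xi)-f(x)-\langle g,\xi\rangle\le\operatorname{cost}(\xi)+5\Delta.\tag{8}$$

The step $x/\lambda$ is represented by $(g/\lambda,a/\lambda)$, and its cost is at most $2/\lambda^2+3\eta\sigma$. By (8) and Lemmas 1 and 2,
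$$\langle g^*,x\rangle\le\langle g,x\rangle+1+3\eta\lambda\sigma\le5+8\eta\lambda^2\Lambda=5+\Lambda/25.$$

For the steps in $\pm tX$, (8) gives $|\langle g^*-g,z\rangle|\le\Lambda/(10r)$ for all $z\in X$. Also $\|g^*-g\|\le3$. So every $v\in S'$ satisfies
$$\langle g^*,v\rangle\ge s(v)-\Lambda/10-3\ge\tfrac3{20}\Lambda-6.$$
Consequently every deleted candidate has
$$f(v)\ge f(x)+\langle g^*,v-x\rangle\ge f(0)-11.$$

Each round deletes at least a $1/(32\lambda M)$ fraction of the candidates, so all are deleted within $O(d\lambda^2M)$ rounds. Some candidate has value at most $\min_Kf+1$. In the round that deletes it, the recorded mean has value at most $\min_Kf+12$. Selecting by $F$ loses at most $2\Delta\le1$ more.

Each execution of (c) makes at most $2N+4$ queries, and $1/\Delta$ is polynomial by (1) and (2). Lemma 1 places every query within distance $3$ of $K$. Undoing the scaling proves the theorem. ∎

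### 5.3 Proof of Theorem 2

We have $1/\delta=2L^3\epsilon/\Delta$. If $\delta<d^{-2}$, both claims follow from (1), so assume $\delta\ge d^{-2}$. Lemma 6 already gives the bound on $d_{\epsilon'}(K)\le d_{\epsilon_0}(K)$.

Fix $\mu$ on $K$, and let
$$V=(\epsilon_0^2I+C_\mu)^{-1/2}(v-\bar\mu)\quad\text{for }v\sim\mu,\qquad D_0=L^{11}/\sqrt\delta .$$
Then $V$ is centred. By Lemma 6 and Markov's inequality, $\Pr(\|V\|>D_0/2)\le4/L$.

For a centred $U$ and $D\ge2$, put $U'=U\mathbf 1\{\|U\|\le D/2\}$, and call $W=U'-\mathbb EU'$ the *$D$-truncation* of $U$. Since $\|\mathbb EU'\|\le1$, the vector $W$ is $D$-regular, and $U\in W+B$ whenever $\|U\|\le D/2$.

We will find a set $X\subset B$ of at most $3QnL$ points such that
$$\Pr\big(V\in r_0[X]+L^{11}B\big)\ge\tfrac12,\tag{9}$$
with $r_0=L^{23}/\sqrt\delta$ in case (a) and $r_0=L^{26}/\delta$ in case (b).

**Deterministic algorithms.** Let $D_k=2^{-k}D_0$, and let $k_*\le L$ be the first index with $D_k<2$. Set $U_0=V$. For $k<k_*$, apply Lemma 7 to the $D_k$-truncation of $U_k$, obtaining $J_k$ and $X_k$. Put
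$$U_{k+1}=(I-J_k)U_k.$$
This vector is centred, and
$$\mathbb E\|U_{k+1}\|^2\le\operatorname{tr}\big[(I-J_k)^2\big]\le11\kappa D_k^2.$$
Hence $\Pr(\|U_{k+1}\|>D_{k+1}/2)\le176\kappa$.

Outside an event of probability at most $4/L+L(176\kappa+L^{-2})\le1/2$, we therefore have $\|U_{k_*}\|\le1$ and
$$J_kU_k\in L^{22}\delta^{-1/2}[X_k]+(L^9+1)B\qquad\text{for all }k<k_*.$$
Since $V=\sum_{k<k_*}J_kU_k+U_{k_*}$, this proves (9) with $X=\bigcup_kX_k$.

**Randomized algorithms.** Let $W$ be the $D_0$-truncation of $V$, and form $h$ and $\pi$ from it. Let $X$ consist of the vectors $w_j/D_0$ and the $n$ points that Lemma 3 gives for $\pi$. Put $\gamma=\delta L^{-24}$, so that $\gamma D_0^2=L^{-2}$.

Let $\theta\in\Theta(X,\gamma)$. By Lemma 3, $\pi(|\langle\theta,b\rangle|>\gamma)\le p$. For $b\in\mathcal B$ and $\|z\|\le D_0$, the Cauchy–Schwarz inequality and $J_bH_bJ_b\preceq I$ give
$$|\langle\theta-J_b\theta,z\rangle|=|\theta^\top H_bJ_bz|\le\sqrt{\theta^\top H_b\theta}\,\|z\|\le\sqrt{11\kappa}\,\gamma D_0^2\le\kappa .$$
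In particular, $|\langle J_b\theta,w_j\rangle|\le\gamma D_0+\kappa\le1/(3L)$ for all $j$.

By (4) and Markov's inequality, with probability at least $1-1/L$ over $W$,
$$\pi(|\langle b,W\rangle|>L)\le Lp.$$
Fix such a value of $W$ and put $v=\kappa W/L$, which lies in the image by convexity. If $\langle\theta,v\rangle\ge6\kappa$, then the set $G$ of Lemma 5 has measure at least $1-p-Lp$, which that lemma forbids.

Thus $\langle\theta,W\rangle\le6L$ for all $\theta\in\Theta(X,\gamma)$. By (7),
$$W\in6L\big(\gamma^{-1}[X]+\kappa^{-1/2}B\big).$$
Including the truncation, the failure probability is at most $5/L$. This proves (9).

**From (9) to the probe radius.** By Lemma 6, at most $2L^{21}/\delta$ eigenvalues of $C_\mu$ exceed $\epsilon_0^2$. Let $Y$ consist of $0$ and the corresponding semi-axes of $\mathcal E_{\mu,\epsilon_0}$. Then
$$\mathcal E_{\mu,\epsilon_0}\subseteq\sqrt{2L^{21}/\delta}\,[Y]+\sqrt2\,\epsilon_0B.$$
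Multiply the inclusion in (9) by $(\epsilon_0^2I+C_\mu)^{1/2}$, which maps $X$ into $\mathcal E_{\mu,\epsilon_0}\subseteq\mathcal E_{\mu,\epsilon'}$. Since $\sqrt2L^{11}\epsilon_0\le\epsilon'$ and $\mu$ was arbitrary,
$$\rho_N(K,\epsilon')\le r_0+L^{22}/\sqrt\delta.$$
Both claims follow. ∎

### 5.4 Proofs of the corollaries

Both algorithms keep their queries feasible by shrinking the body, as in [3].

*Corollary 1.* Apply Theorem 1 and (1), with parameter $\epsilon/16$, to the concentric ball whose radius is smaller by $3\epsilon/16$.

For the converse, let $\mu$ be uniform on the sphere of radius $1/2$. Then $\mathcal E_{\mu,\epsilon}=\omega B$ with $\omega^2=\epsilon^2+1/(4d)$. Let $X\subset\omega B$ have at most $N$ points. By concentration on the sphere, more than half of the points $v$ satisfy
$$\max_{z\in X}|\langle2v,z\rangle|\le C\omega\sqrt{\log(2N)/d}.$$
If such a point lies in $r[X]+\epsilon B$, then $1/2\le Cr\omega\sqrt{\log(2N)/d}+\epsilon$. Thus, for $\epsilon\le1/4$,
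$$\rho_N(K,\epsilon)\ge\frac{c\min\{\sqrt d/\epsilon,\ d\}}{\sqrt{\log(2N)}}.\tag{10}$$
Use (10) at $\epsilon'$ in Theorem 2(a). ∎

*Corollary 2.* By John's theorem, assume $B\subseteq K\subseteq dB$. Put $K_1=(1-\epsilon/2)K$ and $K_2=(1-\epsilon/4)K$. Convexity gives $\min_{K_1}f\le\inf_Kf+\epsilon/2$.

Since $K_2+\frac\epsilon4B\subseteq K$, the function $\epsilon f/4$ is $1$-Lipschitz on $K_2$. Its restriction to $K_2$ therefore has a convex $1$-Lipschitz extension to $\mathbb R^d$. Apply Theorem 1 to this extension on $K_1$ with parameter $\epsilon^2/104$, dividing all lengths and values by $2d$ to normalize the diameter. All queries lie in $K_1+\frac\epsilon4B\subseteq K_2$, and the additional error in $f$ is at most $\epsilon/2$. The noise bound follows from (1). ∎

## 6 Conclusion

The probe radius determines the noise tolerance of deterministic convex optimization on every convex body, and it determines the randomized tolerance up to a square. On the ball, randomization achieves the full quadratic gain. The exact randomized threshold of a general body remains open. So does the body-specific deterministic threshold when no query may leave the body.

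## Appendix A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

Clearly $\psi\ge0$ and $\psi(0)=0$. Every candidate has norm at most $M$, so $\|x\|\le\|g\|+\eta M\,\mathbb E|a|$. Hence
$$\|x\|-\psi(x)\le\tfrac12+\eta\sup_u\big(M|u|-\chi(u)\big)\le\tfrac12+\eta(1+M)\log(1+M)\le M.$$

Optimality in (3) gives $\chi'(a(v))=s(v)$. Thus $\chi''(a)=e^{|a|}=1+|s|$, and for $|a'|\le1$ Taylor's theorem gives
$$\chi(a+a')\le\chi(a)+sa'+\tfrac e2(1+|s|)a'^2 .$$
Using $(g+y',a+a')$ as a representation of $x+\xi$ proves the inequality for small steps.

Now let $\|g\|\le2$. Then $|a|\le\log(1+2M)\le\lambda-1$, and
$$\langle g,x\rangle=\|g\|^2+\eta\,\mathbb E[as]\le4+\eta\lambda\sigma.$$
The function $\alpha=\eta(a+a')$ satisfies $|\alpha|\le1/2$. Since $\mathbb Ev=0$, the vector
$$\mathbb E[\alpha v]=\mathbb E[(1+\alpha-\mathbb E\alpha)v]$$
is a convex combination of candidates. Its distance from $x+\xi$ is $\|g+y'\|\le3$. ∎

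### A.2 Proof of Lemma 2

**Choosing a level.** We first find $\Lambda\in[1,8M]$ and a set $S$ of mass $q$ such that
$$q\Lambda\ge\frac\sigma{2\lambda},\qquad\text{and on }S:\quad1+|s|\le3\Lambda,\quad s\ge\Lambda/4-3.\tag{A.1}$$
If $\mathbb E|s|\le1$, take $\Lambda=1$ and $S=\{|s|\le2\}$.

Otherwise, $\mathbb Es=0$ gives
$$\mathbb E[s\mathbf 1\{s>1/4\}]\ge\sigma/2-1/4\ge\sigma/4.$$
Since $s\le2M$, at most $\lambda$ of the sets $\{\Lambda/4<s\le\Lambda/2\}$ with $\Lambda=1,2,4,\dots$ are nonempty. One of them has $q\Lambda/2\ge\sigma/(4\lambda)$, and it satisfies (A.1).

**Clipping outliers.** For $H\succeq I$, put $u=\omega(v)v$, where
$$\omega(v)=\min\{1,\ 2r/\|v\|_{H^{-1}}\},\qquad\omega(0)=1.$$
The map $H\mapsto I+\mathbb E[uu^\top\mid S]$ is continuous and preserves $\{I\preceq H\preceq(1+M^2)I\}$. By Brouwer's theorem it has a fixed point $H$. This is a regularized form of the robust scatter estimators of Maronna and Huber [6,12].

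Let $\nu$ be the law of $u$ given $S$. It is supported in $K$, and $H^{1/2}B$ contains both $\bar\nu$ and $\mathcal E_{\nu,1}$. Apply Definition 1 with radius $2r/3$, and add $\bar\nu$ to the resulting set. We obtain $X\subset H^{1/2}B$ with $|X|\le N+1$ such that
$$S'=\{v\in S:\ u\in r[X]+B\}$$
has mass at least $q/2$. On $S'$ we have $\|u\|_{H^{-1}}\le r+1<2r$, so $u=v$. Together with (A.1), this proves claims 1 and 2.

**The cost of the steps.** Put $t=\eta q/(100r)$. For $z\in\pm X$ let $\zeta=H^{-1}z$. Then
$$z=\zeta+\mathbb E[\langle\zeta,u\rangle u\mid S],\qquad\|\zeta\|^2+\mathbb E[\langle\zeta,u\rangle^2\mid S]\le1,\qquad|\langle\zeta,u\rangle|\le2r.$$
So $tz$ is a small step, with
$$y'=t\zeta,\qquad a'=\frac t{\eta q}\,\langle\zeta,u\rangle\,\omega\,\mathbf 1_S.$$
Its cost is at most
$$\frac{t^2}2+\frac{9\Lambda t^2}{2\eta q}\le\frac{5\Lambda t^2}{\eta q}=\frac{\Lambda t}{20r}.$$
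By (A.1) and (2), $\Lambda t/(20r)\ge\eta/(4000\lambda r^2)=5\Delta$. This proves claim 3. ∎

### A.3 Proof of Lemma 4

If $R(b)>2\kappa$, take $\ell(x)=\langle b,x\rangle-R(b)$. All the claims are then immediate.

Suppose that $R(b)\le2\kappa$. Then $\|b\|^2\le4\kappa$ and $\frac1n\sum_j\cosh\langle b,w_j\rangle\le3$. Put $y=J_b\theta$ and
$$\ell(x)=\langle b,x\rangle-R(b)-\langle y,x-\nabla R(b)\rangle .$$
By (5), $R(b-y)\le5\kappa+3e^{1/3}\kappa\le10\kappa$. So the slope of $\ell$ lies in $\mathcal B\subset B$. Also
$$|\langle y,\nabla R(b)\rangle|\le2\kappa+\kappa/L\le3\kappa,$$
which gives $\ell(v)\le\kappa-5\kappa+3\kappa=-\kappa$.

Fix $x$ and write $b'=b(x)$. The optimality conditions give $x=(1+\tau)\nabla R(b')$, where $\tau\ge0$, and $\tau>0$ only if $R(b')=10\kappa$. If $b'=b$, then $\tau=0$ and $\ell(x)=h(x)$. In general, expanding the definitions gives
$$h(x)-\ell(x)=\tfrac12\|b'-b\|^2+\langle\theta,b'-b\rangle+A+\langle y,z\rangle+\tau\langle b'-(b-y),\nabla R(b')\rangle,$$
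where
$$A=\Omega(b)-\Omega(b')-\langle\nabla\Omega(b'),b-b'\rangle,\qquad z=\nabla\Omega(b')-\nabla\Omega(b)-H_b(b'-b).$$
By convexity, the term containing $\tau$ is at least $\tau(R(b')-R(b-y))\ge0$. It remains to show that $|\langle y,z\rangle|\le A$. This is an estimate of generalized self-concordance type [13].

Let $w$ range over the $2n$ vectors $\pm w_j$, and put $u_w=\langle b'-b,w\rangle$. By (4), $|u_w|\le2L$. We have
$$z=\frac\kappa{2n}\sum_we^{\langle b,w\rangle}(e^{u_w}-1-u_w)\,w,\qquad A=\frac\kappa{2n}\sum_we^{\langle b,w\rangle}(1-e^{u_w}+u_we^{u_w}).$$
For every real $u$,
$$0\le e^u-1-u\le(1+|u|)(1-e^u+ue^u).$$
For $u\ge0$ the upper bound follows by integrating $e^u-1\le ue^u$. For $u=-a<0$, the right side minus the middle equals $2\big(1-e^{-a}(1+a+a^2/2)\big)\ge0$.

Therefore $|\langle y,z\rangle|\le\frac{1+2L}{3L}A\le A$, which proves (6). ∎

### A.4 Proof of Lemma 5

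Suppose that $\pi(G)\ge1-1/(2Q)$. Let $f$ be the supremum over $b\in G$ of the affine functions from Lemma 4. It is finite, convex and $1$-Lipschitz, and $f(v)\le-\kappa$. Whenever $b(x)\in G$, Lemma 4 gives
$$h(x)\le f(x)\le h(x)+\delta.$$
Define $F=h$ at these points and $F=f$ elsewhere. This is a valid oracle for $f$.

By a union bound, with probability at least $1/2$ every query of the run against $h$ has $b(x)\in G$. On this event the run against $F$ is identical, and its output has $f(\hat x)\ge h(\hat x)\ge0$. This contradicts $(\kappa/2,\delta)$-correctness. ∎

### A.5 An estimate for averages

Let $W$ be $D$-regular, and let $Z=W_1+\dots+W_m$ be a sum of independent copies. We claim that for each $b\in\mathcal B$,
$$\Pr\big(|\langle b,Z/m\rangle|>\kappa\big)\le\frac1{QL}.\tag{A.2}$$

The variable $\langle b,W\rangle$ has mean zero and variance at most $1$. Replace it by $0$ when its absolute value exceeds $L$. By (4) and the Cauchy–Schwarz inequality, its mean changes by at most $\sqrt p$. By Hoeffding's inequality, the average of the modified variables has absolute value at most
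$$\sqrt p+L\sqrt{2L/m}\le\kappa,$$
except with probability $2e^{-L}$. Some copy is modified with probability at most $mp$. Since $mp+2e^{-L}\le1/(QL)$, the claim follows.

### A.6 Proof of Lemma 6

We first show that
$$W\text{ is }D\text{-regular and }\mathbb E\|W\|^2\ge D^2/100\quad\Longrightarrow\quad D^2\le L^{20}/\delta.\tag{A.3}$$
Suppose otherwise, so that in particular $D\ge L^{11}$. Put
$$v=Z/m,\qquad\theta=2000\kappa Z/D^2,$$
and let $Z_k$ be the partial sums of $Z$. Fix $b\in\mathcal B$ and write $J=J_b$. Each of the following four statements fails with probability at most $C/(QL)$.

1. We have $|\langle b,v\rangle|\le\kappa$, by (A.2). Then $|\langle\theta,b\rangle|\le2000\kappa^2m/D^2\le\delta/2$.

2. We have $\max_k\|Z_k\|\le DL\sqrt m$, by Pinelis's inequality. Then $\|\theta\|\le\sqrt\kappa$.

3. For all $j$, Freedman's inequality with $u=2L$ gives
$$|\langle Jw_j,Z\rangle|\le C(D\sqrt{mL}+D^2L)\le CD^2L.$$
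Then $|\langle J\theta,w_j\rangle|\le C\kappa L\le1/(3L)$.

4. We have $Z^\top JZ\ge mD^2/400$. Then $\langle J\theta,v\rangle\ge5\kappa$.

To justify statement 4, write
$$Z^\top JZ=\sum_kW_k^\top JW_k+2\sum_k\langle W_k,JZ_{k-1}\rangle .$$
The terms of the first sum lie in $[0,D^2]$, and by (4) their mean is at least $(1/100-11\kappa)D^2$. By Hoeffding's inequality, this sum is at least $mD^2/200$ with the required probability.

The second sum is a martingale. Stop it when $\|Z_k\|$ first exceeds $DL\sqrt m$. Its increments are then at most $2D^2L\sqrt m$, and its total conditional variance is at most $4D^2L^2m^2$. Freedman's inequality with $u=L$ bounds it by
$$C\big(DmL^{3/2}+D^2L^2\sqrt m\big)\le mD^2/400.$$
Together with statement 2, this gives statement 4.

Thus each fixed $b$ lies in the set $G$ of Lemma 5 with probability at least $1-1/(2Q)$ over $Z$. Averaging over $b\sim\pi$ yields a value of $Z$ with $\pi(G)\ge1-1/(2Q)$. This contradicts Lemma 5 and proves (A.3).

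Now let $V=(\epsilon_0^2I+C_\mu)^{-1/2}(v-\bar\mu)$ with $v\sim\mu$. The trace in the lemma is $\mathbb E\|V\|^2$, and we may assume that it exceeds $1$. Since $\|V\|\le1/\epsilon$, at most $L$ of the shells $\{a<\|V\|\le2a\}$ with $a=1,2,4,\dots$ are nonempty. One of them, of mass $q$, satisfies
$$\mathbb E\|V\|^2\le1+4Lqa^2.$$
If $qa^2\le4$, we are done. Otherwise, let $U$ be $\sqrt q\,V$ conditioned on this shell. Then $\mathbb EUU^\top\preceq I$ and $\|\mathbb EU\|\le1$. The vector $U-\mathbb EU$ satisfies the hypothesis of (A.3) with $D=3a\sqrt q$. Hence $9qa^2\le L^{20}/\delta$, and so $\mathbb E\|V\|^2\le L^{21}/\delta$. ∎

### A.7 Proof of Lemma 7

**The queries yield a cover.** Let $x_1,\dots,x_Q$ be the queries against $h$, and put $b_i=b(x_i)$. Let $X_0\subset B$ consist of the vectors $J_{b_i}w_j/D$ and the normalized nonzero differences $b_i-b_k$. Put
$$\gamma=\sqrt\delta\,L^{-13},\qquad\mathcal C=5\kappa\big(\gamma^{-1}[X_0]+\kappa^{-1/2}B\big).$$

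We claim that if $v\in K'$ and $\langle b_i,v\rangle\le\kappa$ for all $i$, then $J_{b_i}v\in\mathcal C$ for some $i$.

Otherwise, (7) gives for each $i$ a vector $\theta_i\in\Theta(X_0,\gamma)$ with $\langle\theta_i,J_{b_i}v\rangle>5\kappa$. Since $\gamma D\le L^{-2}$, this vector lowers $v$ at $b_i$. Let $f$ be the maximum of the $Q$ affine functions from Lemma 4. Then $f(v)\le-\kappa$, and for every $k$,
$$h(x_k)\le f(x_k)\le h(x_k)+\max_{u\ge0}\big(\gamma u-u^2/2\big)\le h(x_k)+\delta .$$
So the answers $h(x_k)$ are valid for $f$. The output then has $f(\hat x)\ge0$, which contradicts correctness and proves the claim.

**From averages to single samples.** Apply the claim to $v=Z/m$. By (A.2), its hypothesis holds with probability at least $1/2$. Hence there is a fixed $i$ such that, with $J=J_{b_i}$, the event
$$\mathcal A=\{JZ\in m\mathcal C\}$$
has probability at least $1/(2Q)$. The required trace bound on $J$ is in (4).

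Call $w$ *popular* if $\Pr(\mathcal A\mid W_1=w)\ge1/(4Qm)$. By symmetry, the probability that $\mathcal A$ occurs and some $W_k$ is unpopular is at most $1/(4Q)$. Therefore $\Pr(W\text{ is popular})^m\ge1/(4Q)$, and
$$\Pr(W\text{ is unpopular})\le\frac{\log(4Q)}m\le L^{-9}.$$

Draw $4QmL$ independent copies $z_k$ of $W_2+\dots+W_m$. For each popular $w$, some $k$ satisfies $J(w+z_k)\in m\mathcal C$ with probability at least $1-e^{-L}$. We can thus fix the $z_k$ so that such a $k$ exists with probability at least $1-L^{-2}$ over $W$.

Let $X$ consist of $X_0$ and the vectors $Jz_k/(mD)$. Then $X\subset B$ and $|X|\le3Qn$. With probability at least $1-L^{-2}$,
$$JW\in m\mathcal C+mD[X]\subseteq L^{22}\delta^{-1/2}[X]+L^9B.$$
This proves the lemma. ∎
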